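# Fair Serial Dictatorships: A Proof by Rotation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hamdan (2026) shows that when $n$ agents share a uniformly random ranking of $n$ unit-capacity objects, the serial dictatorships with the fewest expected cases of justified envy are those whose order is a Kemeny ranking of the priorities. This note proves that theorem by a one-to-one correspondence. As the common ranking runs through its $n$ cyclic shifts, each disagreement between the serial order and the priorities occurs as a case of justified envy exactly once, and no other case occurs. The note also gives short derivations of Hamdan's weighted extensions.

**Keywords:** Serial dictatorship, justified envy, Kemeny's rule, double counting.

**JEL Codes:** C78, D47, D71.

## 1 Introduction

When schools or housing units give some applicants priority over others, an assignment can leave an agent wanting an object held by someone he outranks there. This is *justified envy*. Serial dictatorship (SD), in which agents choose one after another, is efficient and strategyproof but does not rule out such complaints. A planner who fixes the order of choice before seeing preferences can still try to make them rare.

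Hamdan (2026, Theorem 1) identifies the best order in a benchmark market, where $n$ agents share one uniformly drawn ranking of $n$ unit-capacity objects. An order minimizes the expected number of justified envy cases exactly when it is a *Kemeny ranking*, that is, when it has the fewest pairwise disagreements with the objects' priorities.

This note gives a simpler proof. Put the objects on a circle and run SD once from each starting point, reading the common ranking clockwise. Over these runs every agent holds every object once, so every disagreement turns into justified envy once. The Kemeny score of an order is therefore its total number of cases around the circle (Theorem 1).

Hamdan's proof is already short. It writes the number of cases as a double sum of products of indicators, takes expectations, conditions on the object chosen at each step, factors the resulting conditional probability, and evaluates the terms. I keep its underlying observation that, under a common ranking, the $t$-th dictator takes the $t$-th object. The rest is replaced by a correspondence between two finite sets, which needs no conditioning, summation formula, or count of permutations.

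For completeness, I then derive his weighted formula for arbitrary preference distributions and capacities, in which the weights may depend on the order. I also derive his explicit weights for a non-uniform common ranking (Proposition 1), for independent uniform rankings (Proposition 2), and for a uniform common ranking with general capacities (Proposition 3). The first and third come from one line of reasoning. In the second, his sum of binomial terms reduces to a single fraction.

**Related Literature.** SD and its random version are studied by Abdulkadiroğlu and Sönmez (1998), and the school choice model is that of Abdulkadiroğlu and Sönmez (2003). Abdulkadiroğlu et al. (2020) compare efficient mechanisms by the justified envy they produce. Kemeny's rule comes from Kemeny (1959) and was axiomatized by Young and Levenglick (1978). Its connection with SD, and all the optimality results below, are due to Hamdan (2026). I know of no earlier proof of his theorem other than his own.

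Two ideas are borrowed from elsewhere. Counting around one circle and then averaging over circles is the device of Katona's (1972) proof of the Erdős–Ko–Rado theorem. The envy probability used for Proposition 2, and the argument for it, appear in Ortega et al. (2026, proof of Proposition 3). No result from any of these papers is assumed below.

**Outline.** Section 2 fixes notation, and Section 3 shows the argument with three agents. Section 4 proves the theorem and states the extensions, whose proofs are in the Appendix. Section 5 discusses their scope.

## 2 Model

There is a set $I$ of $n$ agents and a set $S$ of $m$ objects. Object $s$ has an integer capacity $q_s\ge 1$ and a strict priority order $\succ_s$ over agents. Agent $i$ has a strict ranking $P_i$ of the objects and prefers any object to being unassigned. Except where general capacities are mentioned, $m=n$ and every $q_s=1$.

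A *serial order* $\rho$ lists the agents as $\rho(1),\dots,\rho(n)$. Under SD each agent in turn takes his favorite object with spare capacity, if there is one. Write $\mu(i)$ for the assignment of agent $i$. He *envies* agent $j$ if $\mu(j)\,P_i\,\mu(i)$.

Two kinds of triplet $(i,(j,s))$ matter:

- It is a **case** of justified envy if $j$ holds $s$, $i$ envies $j$, and $i\succ_s j$. Let $N_\rho$ be the number of cases.
- It is a **disagreement** of $\rho$ if $j$ precedes $i$ in $\rho$ and $i\succ_s j$. Let $K(\rho)$ be the number of disagreements.

Priorities are fixed and preferences are random. An order is *optimal* if it minimizes $\mathbb E N_\rho$, and it is a *Kemeny ranking* if it minimizes the *Kemeny score* $K(\rho)$.

## 3 Example

**Example 1** (One Circle). Let $\rho=1,2,3$, with priorities

$$\succ_a:\ 2,1,3\qquad\quad \succ_b:\ 3,1,2\qquad\quad \succ_c:\ 1,3,2.$$

The order has four disagreements: $(2,(1,a))$, $(3,(1,b))$, $(3,(2,b))$ and $(3,(2,c))$. Now rotate the common ranking $a,b,c$.

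| Common ranking | $\mu(1)$ | $\mu(2)$ | $\mu(3)$ | Cases of justified envy |
|---|---|---|---|---|
| $a,b,c$ | $a$ | $b$ | $c$ | $(2,(1,a))$, $(3,(2,b))$ |
| $b,c,a$ | $b$ | $c$ | $a$ | $(3,(1,b))$, $(3,(2,c))$ |
| $c,a,b$ | $c$ | $a$ | $b$ | none |

Each agent's column contains each object once, and the last column lists each disagreement once. The three rotations of $a,c,b$ produce the same four cases, divided differently among the runs.

## 4 Results

**Baseline.** The pattern in Example 1 proves the theorem in general.

**Theorem 1** (Hamdan, 2026). *Let $n$ agents share one ranking of $n$ unit-capacity objects, drawn uniformly at random. For all priorities and every order $\rho$,*

$$\mathbb E N_\rho=K(\rho)/n.$$

*In particular, the optimal orders are exactly the Kemeny rankings.*

*Proof.* Arrange the objects on a circle and run SD $n$ times, reading the common ranking clockwise from each of the $n$ starting points. In each run the $t$-th dictator takes the $t$-th object read. So an agent envies exactly those who precede him, and over the $n$ runs each agent holds each object exactly once.

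Hence every case is a disagreement, and each disagreement $(i,(j,s))$ is a case in exactly one run, the one in which $j$ holds $s$. The $n$ runs therefore average $K(\rho)/n$ cases. Every ranking is read from exactly one circular arrangement, so this is also the average over all rankings. ∎

The rest of this section treats the extensions and is not needed for Theorem 1.

**General preferences and capacities.** Every case is a disagreement, whatever the preferences and capacities. Indeed, if $j$ takes $s$ after $i$ has had his turn, then $s$ was available to $i$, who therefore does not envy $j$. Conversely, a disagreement $(i,(j,s))$ is a case precisely when $j$ holds $s$ and $i$ envies $j$. Thus, for every distribution of preferences,

$$\mathbb E N_\rho=\sum_{\text{disagreements }(i,(j,s))} w_\rho(i,j,s),\qquad w_\rho(i,j,s)=\mathbb P[\,j\text{ holds }s\text{ and }i\text{ envies }j\,].\tag{1}$$

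The optimal orders are the minimizers of this weighted Kemeny score, which is Hamdan's general claim. The weights do not involve the priorities, since SD never consults them.

In the three settings below, the weight depends only on $s$ and on the positions $t<t'$ of $j=\rho(t)$ and $i=\rho(t')$. I write it as $w(s,t,t')$. The numbering of the propositions follows Hamdan's.

**Non-uniformly distributed preferences.** If the common ranking is not uniform, a disagreement counts in proportion to the chance that the earlier agent receives the object.

**Proposition 1.** *Let $n$ agents share one ranking of $n$ unit-capacity objects, and let $p(s,t)$ be the probability that it has $s$ in place $t$. Then $w(s,t,t')=p(s,t)$.*

**Independent preferences.** If agents draw their rankings separately and uniformly, only the position of the later agent matters.

**Proposition 2.** *Let $n$ agents have independent uniform rankings of $n$ unit-capacity objects. Then*

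$$w(s,t,t')=\frac1n\cdot\frac1{n-t'+2}.$$

The common factor $1/n$ does not affect the minimizers. Hamdan states the other factor as a sum of $t'-t$ terms, and the Appendix checks that the two expressions agree.

**Non-unit capacities.** With several seats per object, the later agent envies the earlier one only if the object fills up before his own turn. For $A\subseteq S$, let $q(A)=\sum_{r\in A}q_r$.

**Proposition 3.** *Let $n$ agents share one uniformly drawn ranking of $m$ objects with arbitrary capacities. Then*

$$w(s,t,t')=\sum_{A\subseteq S\setminus\{s\}}\frac{\mathbf 1\big[\,q(A)<t\le q(A)+q_s<t'\,\big]}{m\binom{m-1}{|A|}}.$$

Grouping the sets $A$ by size gives Hamdan's form of this weight.

## 5 Discussion

In the benchmark market, the Kemeny score counts the complaints that SD produces over one full rotation of the common ranking. This is why the two minimization problems coincide.

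**What uniformity is used for.** The distribution enters the proof of Theorem 1 only in its last sentence. The conclusion therefore holds whenever cyclic shifts of a ranking are equally likely, even if the distribution is supported on a single circle. This can also be deduced from Proposition 1, since such a distribution has $p(s,t)=1/n$. What the rotation argument adds is a direct explanation that comes before any weights are computed.

**Dependence of the weights on the order.** For general distributions, the weights in (1) cannot always be replaced by weights of the form $w(s,t,t')$. Suppose agents 1 and 2 surely rank $a,b,c$, while agent 3 surely ranks $c$ first. Agent 3 always gets $c$, and the only envy is between agents 1 and 2 over $a$. An order is then optimal exactly when it ranks these two agents as $\succ_a$ does.

The optimal set is thus $\{123,132,312\}$ both when all priorities are $1,2,3$ and when all are $1,3,2$. With fixed weights $w(s,t,t')$, exchanging agents 2 and 3 in the priorities would exchange them in the minimizers, turning $312$ into the non-optimal order $213$.

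## 6 Appendix

**Proof of Propositions 1 and 3.** Given the common ranking, let $A$ be the set of objects ranked above $s$. The holders of $s$ are the agents in positions $q(A)+1,\dots,q(A)+q_s$, and those who envy them are exactly the agents in later positions. So, for any distribution of the common ranking,

$$w(s,t,t')=\mathbb P\big[\,q(A)<t\le q(A)+q_s<t'\,\big].$$

With unit capacities this event says that $s$ is in place $t$, which gives Proposition 1. Under the uniform distribution, $A$ equals a given $k$-element subset of $S\setminus\{s\}$ with probability $k!\,(m-1-k)!/m!=1/\big(m\binom{m-1}{k}\big)$, which gives Proposition 3. ∎

**Proof of Proposition 2.** Renaming the objects preserves the distribution of preferences, so $\rho(t)$ holds $s$ with probability $1/n$. Fix any rankings of the first $t'-1$ dictators under which he does. They also determine the $n-t'+1$ objects left for $\rho(t')$. That agent envies $\rho(t)$ exactly when $s$ is his favorite among these objects and $s$ itself. His ranking is uniform and independent of the earlier ones, so this has probability $1/(n-t'+2)$. ∎

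**Agreement with Hamdan's expression.** Put $M=n-t+1$ and $d=t'-t-1$, and write $(x)_k=x(x-1)\cdots(x-k+1)$, with $(x)_0=1$. The weight in Hamdan's Proposition 2 is

$$\frac1M\left(1+\sum_{k=1}^{d}\frac{\binom dk\,k!}{\prod_{\ell=1}^k(M-\ell)}\right)=\sum_{k=0}^{d}\frac{(d)_k}{(M)_{k+1}}=\frac1{M-d}\sum_{k=0}^{d}\left(\frac{(d)_k}{(M)_k}-\frac{(d)_{k+1}}{(M)_{k+1}}\right).$$

Since $(d)_{d+1}=0$, the last sum telescopes to $1$, leaving $1/(M-d)=1/(n-t'+2)$.

## References

Abdulkadiroğlu, A., Y.-K. Che, P. A. Pathak, A. E. Roth, and O. Tercieux (2020). Efficiency, justified envy, and incentives in priority-based matching. *American Economic Review: Insights* 2(4), 425–442.

Abdulkadiroğlu, A. and T. Sönmez (1998). Random serial dictatorship and the core from random endowments in house allocation problems. *Econometrica* 66(3), 689–701.

Abdulkadiroğlu, A. and T. Sönmez (2003). School choice: A mechanism design approach. *American Economic Review* 93(3), 729–747.

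Hamdan, A. (2026). Making serial dictatorships fair. arXiv:2603.05660, version dated June 16, 2026.

Katona, G. O. H. (1972). A simple proof of the Erdős–Chao Ko–Rado theorem. *Journal of Combinatorial Theory, Series B* 13(2), 183–184.

Kemeny, J. G. (1959). Mathematics without numbers. *Daedalus* 88(4), 577–591.

Ortega, J., G. Ziegler, R. P. Arribillaga, and G. Zhao (2026). The distribution of envy in matching markets. arXiv:2603.23385.

Young, H. P. and A. Levenglick (1978). A consistent extension of Condorcet's election principle. *SIAM Journal on Applied Mathematics* 35(2), 285–300.
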